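# AN ECKART–YOUNG THEOREM FOR STATE-DEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linearly Independent Feature Extraction (LIFE) ranks the features of a multi-state Gaussian stream by the eigenvalues of an expected ratio. We ask whether these eigenvalues measure the distance to a stream with $k$ exactly invariant latent factors. After standardization, their square roots do. In relative Fisher information, which gives the Jeffreys divergence for centered streams, that distance lies between $\tau_k$ and $2\tau_k$, where $\tau_k=\sum_{i\le k}(\sqrt{\lambda_i}-1)$. This holds in every dimension, for any number of states and for shifts of any size. One eigendecomposition produces a model meeting the upper bound. The factor is optimal among all efficient algorithms: approximating the distance within $2-\varepsilon$ is NP-hard. For either Kullback–Leibler divergence alone, every constant factor is NP-hard.

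## 1 INTRODUCTION

This paper concerns invariant learning under a misspecified model. The usual model mixes an invariant latent factor with an independent factor whose law changes with the state. Data will rarely follow it exactly. We want to know how far the data are from the model, and to find a nearly closest member of it.

LIFE (Anonymous) replaces the distinction between invariant and spurious features by a spectrum. Its trace identity interprets the sum of all the eigenvalues, and its recovery statement concerns the eigenvalue $1$. Neither says what the $k$ smallest eigenvalues imply about the fit of the latent model. For a single matrix, the Eckart–Young theorem answers the analogous question: the small singular values give the distance to low rank.

**Our contribution** is the corresponding theorem for state-dependence, with a constant that no efficient algorithm can improve unless P = NP. It has three parts.

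**First, the spectrum determines the distance within a factor of two** (Theorem 1). The minimization ranges over all invertible mixings, and there is no assumption on conditioning, eigengaps or the size of the shifts. The lower bound certifies that *every* model with $k$ invariant factors has error at least $\tau_k$.

**Second, two is the computational threshold** (Theorem 2). It is NP-hard to tell whether the distance is near the bottom or the top of the spectral interval, even for streams close to the model.

**Third, symmetrization is what makes this possible** (Theorem 3). For centered streams, neither direction of the Kullback–Leibler divergence admits a constant-factor approximation unless P = NP. Their sum admits the factor two.

## 2 SPECTRAL DISTANCE TO SEPARABILITY

Section 2.1 defines the model class and Section 2.2 the distance. Section 2.3 reduces the distance to two terms, and Section 2.4 gives the theorem and the algorithm. Proofs are in the appendices.

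We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\oplus$ for the block diagonal sum. Unless stated otherwise, $\mathbb E$ averages over a state $l$ with finitely many values.

### 2.1 Separable Streams

Following LIFE, for $\Sigma\succ0$ of size $d$ and $G\in\mathbb R^{d\times n}$, put

$$\Phi(\Sigma,G):=\begin{bmatrix}\Sigma+GG^\top&G\\G^\top&I_n\end{bmatrix}.$$

A *stream* is a family $\Phi_l=\Phi(\Sigma_l,G_l)$ together with the law of $l$. It is *centered* if every $G_l$ is zero. We write $K_l:=\Sigma_l^{-1}$.

For $n=1$, the matrix $\Phi_l$ encodes a Gaussian with mean $G_l$. For any $n$, it also encodes the conditional law $x\mid y,l\sim\mathcal N(G_ly,\Sigma_l)$, where $y$ is independent of $l$ and $\mathbb E[yy^\top]=I_n$.

**Definition 1** (Separability). Let $1\le k\le d$. A stream $\Phi(\Gamma_l,G'_l)$ is *$k$-separable* if, for some invertible $R$,

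$$R\Gamma_lR^\top=C\oplus S_l,\qquad RG'_l=\begin{bmatrix}M\\M_l\end{bmatrix},$$

where $C\in\mathbb R^{k\times k}$ and $M\in\mathbb R^{k\times n}$ do not depend on $l$.

Thus $Rx$ consists of a $k$-dimensional invariant factor and an independent spurious factor. For $n=1$ these are the processes DGP-U and DGP-S of LIFE, which follow Rosenfeld et al. (2021).

### 2.2 A Divergence on the Ratio

LIFE's ratio is $\Phi(\Sigma,G):\Phi(\Gamma,G')=\Phi(Q,\Delta)$, with $Q=\Gamma^{-1/2}\Sigma\Gamma^{-1/2}$ and $\Delta=\Gamma^{-1/2}(G-G')$. We measure its departure from the identity by

$$D(\Phi\,\|\,\Phi'):=\tfrac12\operatorname{Tr}[Q+Q^{-1}-2I]+\tfrac12\|\Delta\|_F^2 .$$

For Gaussian densities $p,p'$ this is half the relative Fisher information,

$$D=\tfrac12\,\mathbb E_{p}\big|\Gamma^{1/2}\nabla\log(p/p')\big|^2 .$$

It is affine invariant. It satisfies $\mathrm{KL}(p\|p')\le D\le D_J$, where $D_J:=\mathrm{KL}(p\|p')+\mathrm{KL}(p'\|p)$ is the Jeffreys divergence. When the means agree, $D=D_J$.

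**Definition 2** (Distance to separability). Let

$$\delta_k:=\inf\ \mathbb E\,D(\Phi_l\,\|\,\Phi'_l),$$

where the infimum is over $k$-separable streams $\Phi'_l$ with the same state law.

For a centered stream it suffices to use centered competitors, so $\delta_k$ is then exactly the Jeffreys distance to the model class.

### 2.3 The Square-Root Spectrum

Define the pooled covariance and the mean precision by

$$T:=\mathbb E\Sigma_l+\mathbb E\big[(G_l-\mathbb EG_l)(G_l-\mathbb EG_l)^\top\big],\qquad F:=\mathbb EK_l .$$

Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $TF$, and set

$$\tau_k:=\sum_{i=1}^k\big(\sqrt{\lambda_i}-1\big).$$

This is the feature spectrum of LIFE after standardization. Indeed $\mathbb E\Phi_l=\Phi(T,\mathbb EG_l)$. In coordinates where this matrix is the identity, Algorithm 1 of LIFE forms $\mathbb E[\Phi_l^{-1}]$, whose leading $d\times d$ block is $F$. For centered streams, LIFE's total dependence is $S(x;l)=\frac12\sum_i(\lambda_i-1)$.

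For $A,B\succ0$, let $f(A,B)$ be the sum of the square roots of the eigenvalues of $AB$. For $W,V\in\mathbb R^{d\times k}$ with $W^\top V=I_k$, define

$$a(W,V):=f(W^\top TW,\,V^\top FV)-k,$$
$$b(W,V):=\mathbb E\,f(W^\top\Sigma_lW,\,V^\top K_lV)-k .$$

Here $W^\top x$ is a candidate invariant factor and $V$ is its loading matrix. The term $a$ is the cost of fitting the invariant block, and $b$ is the cost of fitting the spurious block.

**Lemma 1** (Two-term decomposition). *With $(W,V)$ ranging over pairs such that $W^\top V=I_k$:*

*(i) $\delta_k=\inf\,(a+b)$;*

*(ii) $0\le b\le a$ for every pair;*

*(iii) $\min a=\tau_k$. In particular, $\lambda_1\ge1$.*

The key statement is (ii). The spurious block may be far larger than the invariant one, and it is fitted separately in each state. Nevertheless, its cost never exceeds the cost of the invariant block, which depends only on $T$ and $F$.

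### 2.4 Extracting a Separable Model

**Algorithm 1** (Separable fit)

1. Diagonalize $T^{1/2}FT^{1/2}=U\Lambda U^\top$, with eigenvalues in increasing order.
2. Change coordinates by $R:=\Lambda^{1/4}U^\top T^{-1/2}$, and partition them into the first $k$ and the last $d-k$.
3. In these coordinates set $C:=I_k$, $M:=\mathbb EG_{l,1}$ and $M_l:=G_{l,2}$. Let $S_l\succ0$ solve $S_lK_{l,22}S_l=\Sigma_{l,22}$.
4. Return the separable stream $\widehat\Phi_l$ with these parameters.

**Theorem 1** (Eckart–Young for state-dependence). *For every stream and every $1\le k\le d$,*

$$\tau_k\;\le\;\delta_k\;\le\;\mathbb E\,D(\Phi_l\,\|\,\widehat\Phi_l)\;\le\;2\tau_k .$$

The matrix $R$ does not depend on $k$. One ordered list of features is therefore within a factor of two of optimal at every rank.

## 3 LIMITS OF APPROXIMATION

Algorithm 1 chooses its features from two averaged matrices. This section shows that access to all the individual states cannot improve its worst-case guarantee, and then examines the choice of divergence. Inputs have $n=1$, with rational means, covariances and probabilities.

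### 3.1 Optimality of the Factor Two

**Theorem 2** (Computational threshold). *Fix rationals $\tau>0$ and $0<\varepsilon<\tau/2$. Given a centered stream with $|\tau_1-\tau|\le\varepsilon$, it is NP-hard to distinguish*

$$\delta_1\le\tau+\varepsilon\qquad\text{from}\qquad\delta_1\ge2\tau-\varepsilon .$$

*Hence approximating $\delta_1$ within any fixed factor below $2$ is NP-hard.*

The reduction passes through the following object.

**Definition 3** (Probe). A *probe* is a finite family $(A_u,B_u)$ of pairs of positive semidefinite matrices with $N:=\sum_u(A_u+B_u)\succ0$. Its *bias* is

$$\beta:=\max_{z\ne0}\frac{\sum_u|z^\top(A_u-B_u)z|}{z^\top Nz}\in[0,1].$$

**Lemma 2** (Hard probes). *For every fixed $\theta\in(0,1)$, it is NP-hard to distinguish rational probes with $\beta=1$ from those with $\beta\le\theta$.*

We place $A_u$ in a block of a covariance matrix and $B_u$ in the same block of its inverse. Bias one then permits $b\approx0$, while small bias forces $b\approx a$.

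### 3.2 Neighbouring Divergences

**Theorem 3** (Dependence on the divergence). *In the definition of $\delta_1$, replace $D(p\|p')$ by one of*

*(i) $\mathrm{KL}(p\|p')$,  (ii) $\mathrm{KL}(p'\|p)$,  (iii) $D_J(p\|p')$.*

*Approximating the resulting distance within any constant factor is NP-hard. In cases (i) and (ii), this holds already for centered streams.*

Case (i) is the excess negative log-likelihood of the best separable model. Case (iii) uses means that move with the state. It explains why Theorem 1 treats means through Fisher information.

## 4 RELATED WORK

**Invariant and stationary subspaces.** The separable model underlies heteroscedastic discriminant analysis (Kumar & Andreou, 1998) and covariance reducing models (Cook & Forzani, 2008), where it is fitted by nonconvex likelihood maximization. Hara et al. (2010) and Wang et al. (2022) give spectral recovery guarantees under model assumptions. Theorem 1 competes with the best separable model on arbitrary Gaussian streams.

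**Certified dimension reduction.** The closest result is due to Li et al. (2024). For a single target measure, they use the pencil of its Fisher information and inverse covariance, and bound a KL approximation error from above by $\frac12\sum\log\lambda_i$. Our $(F,T^{-1})$ is the same kind of pencil, formed for the joint law of $(x,l)$. Their KL lower bound vanishes when the target and reference have the same first two moments. Theorem 1 gives matching bounds in the stronger divergence $D$. Theorem 3 shows that, for streams, no efficiently computable quantity matches the KL optimum within a constant unless P = NP.

**Matrix approximation.** The centered case $k=d$ is the known formula for the Jeffreys centroid (Moakher & Batchelor, 2006). The variational formula for $f$ is standard (Bhatia et al., 2019). Lemma 1(iii) is a form of the trace principle of Bai & Li (2012), for which we include a short proof. The factor two has a Euclidean analogue in the quasi-optimality of the higher-order SVD (De Lathauwer et al., 2000), whose proof uses orthogonal projections and a quadratic loss.

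**Hardness.** Zhou et al. (2026) obtain hardness of invariant recovery from an average-case hypothesis. Peregudin (2026) proves sharp thresholds for a different objective, the maximization of compressed volumes, and also uses averaging over tensor copies. Our starting gap is a weak form of the known hardness of the $2\to1$ norm (Briët et al., 2015). Our amplification combines the XOR construction of Sahai & Vadhan (2003) with conditioning on measured subsystems, as in Brandão & Harrow (2013). We use a squared-norm potential in place of entropy, which keeps the number of copies constant.

## 5 ANALYTICAL EVALUATION

Both ends of Theorem 1 occur on small examples.

**Proposition 1** (Sharpness).

*(i) Every centered two-state stream has $\delta_k=\tau_k$ for all $k$. Every spectrum in $[1,\infty)^d$ occurs in this way.*

*(ii) For every $\tau>0$, there are centered three-state streams in $\mathbb R^2$ with $\tau_1\to\tau$ and $\delta_1\to2\tau$.*

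The standardization in Section 2.3 is necessary, even for exact recovery.

**Proposition 2** (Need for standardization). *There is a centered, $1$-separable, two-state stream in $\mathbb R^2$ for which the feature block $\mathbb E[\Sigma_l^{-1/2}T\Sigma_l^{-1/2}]$ of the unstandardized expected ratio has no eigenvalue equal to $1$.*

In particular, the recovery statement in Proposition 2 of LIFE does not hold in arbitrary coordinates. We do not use it.

## 6 CONCLUSION AND PERSPECTIVES

The square roots of the standardized spectrum measure the distance to exact invariance within a factor of two, and no efficient method has a better worst-case guarantee unless P = NP. Our results concern population parameters, and the hard instances use a growing number of states. The best polynomial-time factor for a fixed number of states, three or more, is not determined here.

# Appendices

For $k=1$ we write the pair $(W,V)$ as vectors $w,v$ with $w^\top v=1$. Then

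$$a+1=\sqrt{(w^\top Tw)(v^\top Fv)},\qquad b+1=\mathbb E\sqrt{(w^\top\Sigma_lw)(v^\top K_lv)}.\tag{1}$$

Both are unchanged by $(w,v)\mapsto(cw,v/c)$. Each square root inside the expectation is at least $1$, by Cauchy–Schwarz.

## A EXAMPLES

### A.1 Proposition 1

(i) A congruence diagonalizes both covariances, and hence also $T$ and $F$. Let $W=V$ select the $k$ coordinates with the smallest $T_{ii}F_{ii}$. Then $a=\tau_k$ and $b=0$, so Lemma 1 gives $\delta_k=\tau_k$. The equiprobable covariances $I$ and $\operatorname{diag}(r_i)$ give $\lambda_i=(1+r_i)^2/(4r_i)$, which takes every value in $[1,\infty)$.

(ii) Choose $\rho\in(0,1)$ with $\gamma:=(1-\rho^2)^{-1}=(1+\tau)^2$. For $j\ge2$ take

$$\Sigma_\pm=\begin{bmatrix}1&\pm\rho\\\pm\rho&1\end{bmatrix},\qquad\Sigma_0=\operatorname{diag}(1,j^2),$$

with probabilities $\frac12(1-\frac1j)$ for each of $\Sigma_\pm$ and $\frac1j$ for $\Sigma_0$. Then $T=\operatorname{diag}(1,\,j+1-1/j)$ and $F\to\gamma I$. Hence $\tau_1\to\tau$.

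Choose pairs $(w,v)$ with $|w|=1$ and $a+b\le\delta_1+1/j$. By Theorem 1, $a$ stays bounded. Since $|v|\ge1$ and $T\succeq I$, both $w^\top Tw$ and $|v|$ stay bounded. Along a subsequence, and up to a common sign, $w\to(1,0)$ and $v\to(1,s)$ for some $s$. Along that subsequence,

$$\liminf\,(b+1)\ge\frac{\sqrt\gamma}{2}\sum_\pm\sqrt{1\mp2\rho s+s^2}\ge\frac{\sqrt\gamma}2\sum_\pm(1\mp\rho s)=1+\tau .$$

The argument applies within any subsequence. Since $a\ge\tau_1$ and $\delta_1\le2\tau_1$, it follows that $\delta_1\to2\tau$. ∎

### A.2 Proposition 2

Let $g=(1,1)^\top$, and take $\Sigma_1=\operatorname{diag}(1,4)$ and $\Sigma_2=\Sigma_1+gg^\top$ with equal probabilities. In both states, $x_1-x_2$ has variance $5$ and is uncorrelated with $4x_1+x_2$. So the stream is $1$-separable.

Since $T=\Sigma_1+\frac12gg^\top=\Sigma_2-\frac12gg^\top$,

$$\mathbb E[\Sigma_l^{-1/2}T\Sigma_l^{-1/2}]-I=\tfrac14(g_1g_1^\top-g_2g_2^\top),\qquad g_l:=\Sigma_l^{-1/2}g .$$

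We have $\Sigma_2^{1/2}=13^{-1/2}\begin{bmatrix}5&1\\1&8\end{bmatrix}$, so $g_1\propto(2,1)$ and $g_2\propto(7,4)$. These vectors are independent, so the displayed matrix is nonsingular. ∎

## B CONSTRUCTING HARD PROBES

A simultaneous congruence does not change the bias, so in the analysis we may normalize $N=I$. A *density* is a positive semidefinite matrix of trace one. By convexity, a normalized probe satisfies

$$\sum_u|\operatorname{Tr}\rho(A_u-B_u)|\le\beta\quad\text{for every density }\rho.\tag{2}$$

### B.1 A constant gap

Take a 3-CNF formula from Fact 1 (Appendix D), in which every variable occurs. Introduce a real variable $z_j$ for each Boolean variable, one further variable $z_0$, and a slack variable $y$ for each clause. Associate six linear forms with each clause:

- $x_1,x_2,x_3$ are its literals, written as $\pm z_j$;
- $x_4=z_0$ and $x_5=y$;
- $x_6=x_1+x_2+x_3-x_4+x_5$.

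Stacking these forms gives an injective integer linear map with image $L\subset\mathbb R^p$, where $p$ is six times the number of clauses.

Suppose the formula is satisfiable. Use a satisfying $\pm1$ assignment and $z_0=1$. In each clause $x_1+x_2+x_3-x_4\in\{-2,0,2\}$, so some $y=\pm1$ makes $x_6=\pm1$. Thus $L$ contains a vector of signs.

Suppose instead that every assignment violates an $\eta$ fraction of the clauses. Take $x\in L$ with $|x|^2=p$ and, after a change of sign, $z_0\ge0$. Declare variable $j$ true when $z_j\ge0$. In a violated clause $x_1,x_2,x_3\le0\le x_4$, so

$$|x_1|+|x_2|+|x_3|+|x_4|=x_5-x_6\le|x_5|+|x_6| .$$

With $\xi_i:=|x_i|-1$, this gives $\xi_1+\dots+\xi_4-\xi_5-\xi_6\le-2$. By Cauchy–Schwarz, $\sum_{i\le6}\xi_i^2\ge2/3$. Summing over clauses gives $2p-2\|x\|_1\ge\eta p/9$. Therefore

$$\|x\|_1\le\alpha\sqrt p\,|x|\quad\text{for all }x\in L,\qquad\alpha:=1-\eta/18 .$$

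Define the *base probe* on pairs $(t,x)\in\mathbb R\times L$ by the quadratic forms

$$A_i^0=(t+x_i)^2,\qquad B_i^0=(t-x_i)^2,\qquad 1\le i\le p .$$

They have integer matrices in the variables $t,z,y$. The vector of differences $A^0_i-B^0_i$, divided by the total form $N_0$, equals $2tx/(pt^2+|x|^2)$. Maximizing over $t$ shows that the bias is

$$\beta_0=\max_{0\ne x\in L}\frac{\|x\|_1}{\sqrt p\,|x|}.$$

So $\beta_0=1$ in the satisfiable case and $\beta_0\le\alpha$ in the other. The same vector always has Euclidean norm at most $p^{-1/2}$. After normalizing $N_0=I$, convexity gives

$$\sum_i\big(\operatorname{Tr}\rho(A_i^0-B_i^0)\big)^2\le1/p\quad\text{for every density }\rho.\tag{3}$$

### B.2 One round of amplification

Let $(A_u,B_u)$ be any probe, with total $N$ and bias $\beta$, and fix $m\ge1$. Write $X^{(j)}$ for the $m$-fold tensor product with $X$ in position $j$ and $N$ in every other position. Define a new probe by

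$$A'_{iju}=A_i^0\otimes A_u^{(j)}+B_i^0\otimes B_u^{(j)},\qquad B'_{iju}=A_i^0\otimes B_u^{(j)}+B_i^0\otimes A_u^{(j)} .$$

Its total is $mN_0\otimes N^{\otimes m}$, and

$$A'_{iju}-B'_{iju}=(A_i^0-B_i^0)\otimes(A_u-B_u)^{(j)} .$$

**Lemma 3.** *The new bias satisfies $\beta_0\beta\le\beta'\le\beta_0\beta+m^{-1/2}$.*

*Proof.* A tensor product of maximizers gives the lower bound.

For the upper bound, normalize $N_0=I$ and $N=I$, and fix a unit vector $z$. Put $E_{(u,+1)}=A_u$ and $E_{(u,-1)}=B_u$. Draw $\omega=(\omega_1,\dots,\omega_m)$, with $\omega_j=(u_j,\sigma_j)$, from the probability law

$$\mathbb P(\omega)=z^\top(I\otimes E_{\omega_1}\otimes\dots\otimes E_{\omega_m})z .$$

In this proof, expectations refer to this law.

When $\mathbb P(\omega)>0$, the functional $Y\mapsto z^\top(Y\otimes E_{\omega_1}\otimes\dots\otimes E_{\omega_m})z/\mathbb P(\omega)$ is nonnegative on positive semidefinite matrices and equals $1$ at $I$. It is therefore $\operatorname{Tr}\rho_\omega Y$ for a density $\rho_\omega$. Define

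$$X:=\big(\operatorname{Tr}\rho_\omega(A_i^0-B_i^0)\big)_{i\le p},\qquad X_j:=\mathbb E[X\mid\omega_1,\dots,\omega_j].$$

By (2) for the base probe, $\|X_j\|_1\le\beta_0$. By (3) and the orthogonality of martingale increments,

$$\sum_{j=1}^m\mathbb E|X_j-X_{j-1}|^2\le\mathbb E|X|^2\le1/p.\tag{4}$$

The same positivity argument, applied in position $j$, shows that the conditional law of $\omega_j$ given $\omega_{<j}$ has the form $\operatorname{Tr}\rho E_{\omega_j}$ for a density $\rho$. So (2) gives

$$\sum_u\big|\mathbb E[\sigma_j\mathbf 1_{u_j=u}\mid\omega_{<j}]\big|\le\beta.\tag{5}$$

Summing out the other positions gives

$$\big(z^\top(A'_{iju}-B'_{iju})z\big)_{i\le p}=\mathbb E[X\sigma_j\mathbf 1_{u_j=u}]=\mathbb E[X_j\sigma_j\mathbf 1_{u_j=u}].$$

Split $X_j=X_{j-1}+(X_j-X_{j-1})$, and apply (5) to the first part. This yields

$$\sum_{i,u}|z^\top(A'_{iju}-B'_{iju})z|\le\beta_0\beta+\mathbb E\|X_j-X_{j-1}\|_1\le\beta_0\beta+\sqrt p\;\mathbb E|X_j-X_{j-1}| .$$

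Average over $j$. By Cauchy–Schwarz and (4), the last term averages to at most $m^{-1/2}$. ∎

### B.3 Lemma 2

Start from the base probe and apply Lemma 3 a total of $r$ times. In the satisfiable case the bias remains $1$. In the other case it is at most

$$\alpha^{r+1}+\frac{1}{(1-\alpha)\sqrt m}.$$

Choose constants $r$ and $m$ making this at most $\theta$. Each round takes polynomial time for fixed $m$, and the number of rounds is constant. ∎

## C PROOFS

### C.1 Lemma 1

**(i)** Fix $R$ in Definition 1. Let $W^\top$ be the first $k$ rows of $R$ and let $V$ be the first $k$ columns of $R^{-1}$. Then $W^\top V=I_k$. Every such pair arises in this way: take the remaining rows of $R$ to be a basis of $(\operatorname{range}V)^\perp$.

In the coordinates $Rx$ we have $\Sigma_{l,11}=W^\top\Sigma_lW$ and $K_{l,11}=V^\top K_lV$. The competitor's covariance is block diagonal, so

$$\begin{aligned}2D={}&\operatorname{Tr}[C^{-1}\Sigma_{l,11}+CK_{l,11}]-2k+\|C^{-1/2}(G_{l,1}-M)\|_F^2\\&+\operatorname{Tr}[S_l^{-1}\Sigma_{l,22}+S_lK_{l,22}]-2(d-k)+\|S_l^{-1/2}(G_{l,2}-M_l)\|_F^2 .\end{aligned}$$

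The expectation is minimized by $M=\mathbb EG_{l,1}$ and $M_l=G_{l,2}$. Minimizing over $C$ and each $S_l$ by Lemma 4 (Appendix D) leaves

$$\min\mathbb ED=a(W,V)+\mathbb E\big[f(\Sigma_{l,22},K_{l,22})-(d-k)\big].\tag{6}$$

Drop the index $l$. The identities $\Sigma K=K\Sigma=I$ give

$$\Sigma_{11}K_{11}-I_k=-\Sigma_{12}K_{21},\qquad K_{22}\Sigma_{22}-I_{d-k}=-K_{21}\Sigma_{12}.$$

The two right-hand sides have the same nonzero eigenvalues, with multiplicity. Hence $\Sigma_{11}K_{11}$ and $\Sigma_{22}K_{22}$ have the same eigenvalues other than $1$, and

$$f(\Sigma_{22},K_{22})-(d-k)=f(\Sigma_{11},K_{11})-k .$$

So (6) equals $a+b$. When $k=d$, the second block is absent and both sides of the last identity vanish.

**(ii)** The Schur complement formula gives $K_{l,11}\succeq\Sigma_{l,11}^{-1}$. Thus every eigenvalue of $\Sigma_{l,11}K_{l,11}$ is at least $1$, and $b\ge0$.

For every $C\succ0$, Lemma 4 and $\mathbb E\Sigma_l\preceq T$ give

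$$b+k\le\tfrac12\mathbb E\operatorname{Tr}[C^{-1}\Sigma_{l,11}+CK_{l,11}]\le\tfrac12\operatorname{Tr}[C^{-1}W^\top TW+CV^\top FV].$$

Minimizing the right-hand side over $C$ gives $b\le a$.

**(iii)** The matrix $R$ of Algorithm 1 satisfies $RTR^\top=R^{-\top}FR^{-1}=\Lambda^{1/2}=:\Omega$. Work in these coordinates. The substitution $(W,V)\mapsto(WC^{-1/2},VC^{1/2})$ preserves $W^\top V=I_k$. By Lemma 4, therefore,

$$\inf a+k=\inf_{W^\top V=I_k}\tfrac12\operatorname{Tr}[W^\top\Omega W+V^\top\Omega V].$$

Put $X=(W+V)/2$ and $Y=(W-V)/2$. The objective equals $\operatorname{Tr}X^\top\Omega X+\operatorname{Tr}Y^\top\Omega Y$, and $X^\top X=I_k+Y^\top Y$. In the polar decomposition $X=OH$ we thus have $O^\top O=I_k$ and $H^2\succeq I_k$. Ky Fan's minimum principle gives

$$\operatorname{Tr}X^\top\Omega X=\operatorname{Tr}[H^2O^\top\Omega O]\ge\operatorname{Tr}O^\top\Omega O\ge\sum_{i\le k}\sqrt{\lambda_i}.$$

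The objective attains this value when $W=V$ selects the first $k$ coordinates. Finally, $\tau_1=\min a\ge0$ by (ii), so $\lambda_1\ge1$. ∎

### C.2 Theorem 1

Lemma 1 gives $\delta_k\ge\min a=\tau_k$.

For the pair selected by Algorithm 1, both $W^\top TW$ and $V^\top FV$ equal $\operatorname{diag}(\sqrt{\lambda_1},\dots,\sqrt{\lambda_k})$. So $a=\tau_k$, and $C=I_k$ is the minimizer in Lemma 4. The other parameters in step 3 are the minimizers used in (6). The error of $\widehat\Phi_l$ is therefore $a+b\le2a=2\tau_k$. ∎

### C.3 Theorem 2

**Construction.** Take a probe from Lemma 2. Adjoin the swapped pair $(B_u,A_u)$ for each $u$, which leaves the bias unchanged. With $\mathbb E_u$ the uniform average, we now have $\mathbb E_uA_u=\mathbb E_uB_u=:H\succ0$.

Let $h\ge\max(1,2\tau)$ be a large integer constant and put $\pi:=\tau/h$. Define

$$Z_u:=hA_u+2H-H(hB_u+2H)^{-1}H,\qquad\Sigma_u:=\begin{bmatrix}hA_u+2H&Z_u\\Z_u&Z_u\end{bmatrix}.$$

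The centered stream uses the covariances $\Sigma_u$, uniformly, with total probability $\pi$. It has two further states, $H\oplus hH$ and $H\oplus h^{-1}H$, each with probability $(1-\pi)/2\ge1/4$. All the data are rational and computable in polynomial time.

Both $\delta_1$ and $\tau_1$ are invariant under congruence, so we analyze the stream with $H=I$. Put $Y_u:=hB_u+2I$. Then $Z_u\succeq I$ and

$$\Sigma_u=\begin{bmatrix}Y_u^{-1}+Z_u&Z_u\\Z_u&Z_u\end{bmatrix}\succ0,\qquad K_u=\begin{bmatrix}Y_u&-Y_u\\-Y_u&Y_u+Z_u^{-1}\end{bmatrix}.$$

The leading blocks are $hA_u+2I$ and $hB_u+2I$. The averages of both trailing blocks are at most $(h+3)I$. With $P:=(1-\pi)I\oplus\frac h4I$, we have

$$T\succeq P+\pi\,\mathbb E_u\Sigma_u,\qquad F\succeq P+\pi\,\mathbb E_uK_u.\tag{7}$$

Constants in $O(\cdot)$ below depend only on $\tau$.

**Upper bounds.** For a unit vector $z$, take $w=v=(z,0)$. Then $a=\tau+\pi$, so $\tau_1\le\tau+\pi$.

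If $\beta=1$, choose $z$ attaining the bias. Then $(z^\top A_uz)(z^\top B_uz)=0$ for every $u$. By (1) and Jensen's inequality,

$$b+1=1-\pi+\pi\,\mathbb E_u\sqrt{2h\,z^\top(A_u+B_u)z+4}\le1+2\pi\sqrt{h+1}.$$

Hence $\beta=1$ implies $\delta_1\le\tau+O(h^{-1/2})$.

**Lower bounds.** We claim that every pair with $w^\top v=1$ satisfies

$$a\ge\tau-O(h^{-1/2}),\qquad a+b\ge2\tau-O(h^{-1/2}+\sqrt\beta).\tag{8}$$

Both are immediate if $a>2\tau$, so assume $a\le2\tau$. Rescale the pair so that $w^\top Tw=v^\top Fv=a+1$, and write $w=(w_1,w_2)$ and $v=(v_1,v_2)$. By (7),

$$|w_1|,|v_1|=O(1),\qquad|w_2|,|v_2|=O(h^{-1/2}),\qquad w_1^\top v_1=1+O(1/h).$$

Consider the following functions of $u$, with the norm $\|\cdot\|$ of $L^2(\mathbb E_u)$:

$$\varphi=\sqrt{w^\top\Sigma_uw/h},\qquad\psi=\sqrt{v^\top K_uv/h},$$
$$\varphi_0=\sqrt{w_1^\top A_uw_1},\qquad\psi_0=\sqrt{v_1^\top B_uv_1},\qquad\chi=\sqrt{v_1^\top A_uv_1}.$$

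Note that $\|\varphi_0\|=|w_1|$ and $\|\psi_0\|=|v_1|$. The triangle inequality for the norm defined by $\Sigma_u$ gives

$$|\varphi-\varphi_0|\le\sqrt{2/h}\,|w_1|+\sqrt{w_2^\top Z_uw_2/h}.$$

Thus $\|\varphi-\varphi_0\|=O(h^{-1/2})$. The same argument with $K_u$ gives $\|\psi-\psi_0\|=O(h^{-1/2})$.

Averaging the two inequalities in (7), evaluated at $w$ and $v$, we obtain

$$\begin{aligned}a+1&\ge(1-\pi)\frac{|w_1|^2+|v_1|^2}2+\tau\,\frac{\|\varphi\|^2+\|\psi\|^2}2\\&\ge(1+\tau)\,w_1^\top v_1-O(h^{-1/2}).\end{aligned}$$

This proves the first part of (8).

For the second part, Cauchy–Schwarz for each form $A_u$ gives

$$\mathbb E_u[\varphi_0\chi]\ge\mathbb E_u[w_1^\top A_uv_1]=w_1^\top v_1 .$$

The definition of the bias gives

$$\|\chi-\psi_0\|^2\le\mathbb E_u|\chi^2-\psi_0^2|\le2\beta|v_1|^2 .$$

Therefore $\mathbb E_u[\varphi\psi]\ge1-O(h^{-1/2}+\sqrt\beta)$. The two additional states contribute at least $1-\pi$ to $b+1$ in (1). So

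$$b\ge-\pi+\tau\,\mathbb E_u[\varphi\psi]\ge\tau-O(h^{-1/2}+\sqrt\beta),$$

which completes (8).

**Conclusion.** By Lemma 1, $|\tau_1-\tau|=O(h^{-1/2})$ for every probe. If $\beta=1$, then $\delta_1\le\tau+O(h^{-1/2})$. If $\beta\le\theta$, then $\delta_1\ge2\tau-O(h^{-1/2}+\sqrt\theta)$. Choose $h$ and $\theta$ in terms of $\tau$ and $\varepsilon$, and apply Lemma 2. ∎

### C.4 Theorem 3

**Common construction.** Write an instance of Fact 2 (Appendix D) in homogeneous form, with $c_1,\dots,c_q\in\mathbb Z^d$ and

$$\mathrm{OPT}=\min_{z:\,z_1=1}\#\{i:c_i^\top z\ne0\}.$$

By Gaussian elimination we may assume $\mathrm{OPT}\ge1$. After deleting redundant variables, the $c_i$ then span $\mathbb R^d$. Let $e_1,\dots,e_d$ be the standard basis. Cramer's rule gives a computable $\gamma=2^{-\mathrm{poly}}\le1$ with three properties:

1. Some optimal $z^*$ has $|z^*|\le1/\gamma$ and $|c_i^\top z^*|\le1/\gamma$ for all $i$.
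2. Every $z$ has $\max_i|c_i^\top z|\ge\gamma|z|$.
3. Every $z$ has $|c_i^\top z|\ge\gamma|z_1|$ for at least $\mathrm{OPT}$ indices.

To verify property 3, suppose it fails. The equations with $|c_i^\top z|<\gamma|z_1|$ then have no common solution with first coordinate $1$. So $e_1$ is a linear combination of those $c_i$, and by Cramer's rule the coefficients can be chosen with absolute sum at most $1/\gamma$. Pairing with $z$ gives $|z_1|<|z_1|$, a contradiction.

Set $t:=(2/\gamma)^{8q}$ and $\zeta:=t^{-q}$, and define

$$H_0:=e_1e_1^\top+\zeta I,\qquad H_i:=H_0+t\,c_ic_i^\top,\qquad r_i(z):=\frac{t\,(c_i^\top z)^2}{z^\top H_0z}.$$

Every $z\ne0$ falls in one of two cases.

- **(A)** $z_1^2\ge\frac12z^\top H_0z$. By property 3, at least $\mathrm{OPT}$ indices have $r_i\ge t\gamma^2/2\ge t^{3/4}$.
- **(B)** $\zeta|z|^2\ge\frac12z^\top H_0z$. By property 2, some index has $r_i\ge t^q$.

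At $z^*$, exactly $\mathrm{OPT}$ of the $r_i$ are nonzero, and each is at most $t/\gamma^2$. In each case below, $\delta$ denotes the distance under consideration.

**(i)** For a centered stream it suffices to use centered competitors. For fixed $R$, the expected KL divergence is minimized by $C=w^\top Tw$ and $S_l=\Sigma_{l,22}$. In these coordinates $K_{l,11}=\det\Sigma_{l,22}/\det\Sigma_l$, so the minimum is

$$\tfrac12\log(w^\top Tw)+\tfrac12\mathbb E\log(v^\top K_lv).$$

Minimizing over $w$ subject to $w^\top v=1$ gives the likelihood criterion of Cook & Forzani (2008), in the form

$$\delta=\tfrac12\min_{v\ne0}\mathbb E\log\frac{v^\top K_lv}{v^\top T^{-1}v}.$$

Use the precision $H_0$ with probability $1/2$, and each precision $H_i$ with probability $1/(2q)$. Then $H_0\preceq T^{-1}\preceq2H_0$. Hence

$$0\le\min_v\sum_i\log(1+r_i(v))-4q\delta\le2q\log2\le\tfrac14\log t .$$

Cases (A) and (B) bound the minimum below by $\frac34\mathrm{OPT}\log t$. The choice $v=z^*$ bounds it above by $2\,\mathrm{OPT}\log t$. Therefore

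$$\tfrac12\mathrm{OPT}\le\frac{4q\delta}{\log t}\le2\,\mathrm{OPT},$$

and Fact 2 applies.

**(ii)** We have

$$\mathrm{KL}\big(\mathcal N(0,\Gamma)\,\|\,\mathcal N(0,\Sigma)\big)=\mathrm{KL}\big(\mathcal N(0,\Sigma^{-1})\,\|\,\mathcal N(0,\Gamma^{-1})\big).$$

Inverting all covariances preserves the separability of centered streams. So inverting the covariances in the instances of (i) proves (ii).

**(iii)** Consider the following $q+d$ pairs $(\Sigma,g)$:

$$(H_i,\ \sqrt t\,c_i)\quad(1\le i\le q),\qquad(H_0,\ 2q\sqrt\zeta\,e_j)\quad(1\le j\le d).$$

They are rational. Summing over these pairs, put

$$\Psi(w):=\sum\frac{(g^\top w)^2}{w^\top\Sigma w}=\sum_i\frac{r_i(w)}{1+r_i(w)}+\frac{4q^2\zeta|w|^2}{w^\top H_0w}.$$

Cases (A) and (B) give $\Psi\ge\mathrm{OPT}/2$ everywhere. Property 1 gives $\Psi(z^*)\le\mathrm{OPT}+1$.

Each pair yields the two states $\mathcal N(\pm sg,\Sigma)$, and all states are equiprobable. The scale is

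$$s:=\Big\lceil\sum\big(\operatorname{Tr}\Sigma+\operatorname{Tr}\Sigma^{-1}+(\operatorname{Tr}\Sigma)\,g^\top\Sigma^{-1}g\big)\Big\rceil .$$

If $\nu$ is the difference of the means, then

$$2D_J=\operatorname{Tr}[\Gamma^{-1}\Sigma+\Sigma^{-1}\Gamma]-2d+\nu^\top(\Sigma^{-1}+\Gamma^{-1})\nu\ \ge\ \frac{(w^\top\nu)^2}{w^\top\Sigma w}$$

for every $w\ne0$. In a separable competitor, some feature $w^\top x$ has a mean that does not depend on the state. Averaging over the two signs gives $2(q+d)\delta\ge s^2\,\mathrm{OPT}/2$.

For the upper bound take $w=z^*$ and $\Gamma=sI$, and give the competitor the means

$$\pm s\Big(g-\frac{g^\top w}{w^\top\Sigma w}\,\Sigma w\Big).$$

These means are orthogonal to $w$ and the covariance is isotropic, so the competitor is $1$-separable. Summed over the pairs, the terms $\nu^\top\Sigma^{-1}\nu$ give $s^2\Psi(z^*)$. Since $|\nu|^2\le s^2(\operatorname{Tr}\Sigma)\,g^\top\Sigma^{-1}g$, the remaining terms sum to at most $s^2$ by the choice of $s$. Hence

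$$\tfrac12\mathrm{OPT}\le\frac{2(q+d)\delta}{s^2}\le3\,\mathrm{OPT}.$$

All the data have polynomial bit length, and Fact 2 applies. ∎

## D MATHEMATICAL ELEMENTS

**Lemma 4** (see Bhatia et al., 2019). *For $A,B\succ0$,*

$$f(A,B)=\min_{C\succ0}\tfrac12\operatorname{Tr}[C^{-1}A+CB],$$

*and the minimizer is the positive definite solution of $CBC=A$.*

*Proof.* Put $X=B^{1/2}CB^{1/2}$ and $Y=(B^{1/2}AB^{1/2})^{1/2}$. Then $\operatorname{Tr}Y=f(A,B)$ and

$$\operatorname{Tr}[C^{-1}A+CB]-2\operatorname{Tr}Y=\|X^{-1/2}Y-X^{1/2}\|_F^2 .$$

The right-hand side vanishes exactly when $X=Y$. ∎

**Fact 1** (PCP theorem; Arora et al., 1998). *There is $\eta>0$ such that it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least an $\eta$ fraction of the clauses.*

**Fact 2** (Min-Unsatisfy; Arora et al., 1997). *Given a system of linear equations over $\mathbb Q$, it is NP-hard to approximate within any constant factor the least number of equations whose removal leaves a solvable system.*
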